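# Minimax-Optimal Identification of Partially Observed LTI Systems from Few Heavy-Tailed Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the first $T$ Markov parameters of a linear time-invariant (LTI) system with $m$ inputs and $p$ outputs from $N$ independent rollouts of length $T$. The noise and the inputs need only have finite variance. We show that the minimax spectral-norm error at confidence $1-\delta$ is, up to universal constants, the noise-to-input ratio times $\sqrt{(p+m\log(eT)+\log(1/\delta))/N}$. Earlier guarantees for this model grow polynomially in $T$ and require order $mT$ rollouts or more, even with Gaussian noise. Ours requires roughly $m\log T+\log(1/\delta)$ rollouts, and we show that the worst-case error deteriorates exponentially below $m\log T$. The optimal estimator is not computationally efficient. However, the same analysis removes every polynomial factor of $T$ from the guarantee for the efficient algorithm of Kanakeri and Mitra.

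## 1 Introduction

A common way to identify an unknown plant is to reset it, excite it with random inputs, record the response, and repeat. Resets are costly, and disturbances may have heavy tails. The **goal** of this paper is *to determine the best accuracy that such experiments allow, and how many are needed, when only variances are known to be finite.*

We consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Define
$$G=[G_0\ \cdots\ G_{T-1}]=[D\ \ CB\ \cdots\ CA^{T-2}B],\qquad F=[0\ \ C\ \cdots\ CA^{T-2}].$$
Let $\sigma_u^2,\sigma_w^2,\sigma_v^2$ be the input and noise variances. Kanakeri and Mitra [1] showed that a geometric median of least squares estimates satisfies
$$\|\hat G-G\|\lesssim\frac{\sigma_vT^{3/2}\sqrt{pm}+\sigma_w\|F\|T^{5/2}\sqrt{nm}}{\sigma_u}\sqrt{\frac{p\log(1/\delta)}{N}} \tag{2}$$
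with probability $1-\delta$. They require $N\gtrsim\kappa(mT)^2\log(1/\delta)$, where $\kappa$ is the kurtosis of the input coordinates. We improve this theorem as follows.

- **Optimal error.** Theorem 1 replaces (2) by
$$\frac{\sigma_v+\sigma_w\|F\|}{\sigma_u}\sqrt{\frac{p+m\log(eT)+\log(1/\delta)}{N}},$$
and Theorem 3 gives a matching lower bound.
- **Few rollouts.** The bound holds once $N$ is of order $m\log T+\log(1/\delta)$, apart from an additive iterated-logarithm correction. Theorem 3 also explains this threshold.
- **No fourth moment.** Whether the input needs a fourth moment was left open in [1, Remark 2]. We use only its variance.
- **A sharper guarantee for the existing algorithm.** Theorem 2 improves (2) for the unchanged algorithm of [1].

**Related Work.** For Gaussian inputs and noise, Zheng and Li [2, Theorem 3.1] bound the least squares error by a constant times
$$\frac{\sigma_vT\sqrt{m+p}+\sigma_w\|F\|T^{3/2}\sqrt{m+n}}{\sigma_u}\sqrt{\frac{\log(T/\delta)}{N}},$$
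using more than $8mT$ rollouts. He, Rojas and Hjalmarsson [3] improve the constants by weighting. Both papers ask for a tighter dependence on $T$, and [2] also asks for minimax lower bounds. Keeping only the last output of each rollout, as in [4], gives an ordinary regression with $mT$ covariates. Its Gaussian rate is $\sqrt{(p+mT+\log(1/\delta))/N}$, and it needs $N\ge mT$. The general many-trajectory bound in [5] likewise needs as many rollouts as covariates, and assumes sub-Gaussian martingale noise.

A logarithmic dependence on the length of the impulse response appears in [6], for scalar systems with designed inputs and white Gaussian output noise. Recent robust methods for a single trajectory [7, 8] address a different observation model.

We borrow several techniques. Our invertibility proof adapts the barrier method [9, 10, 11]. The results of [10, 11] already avoid fourth moments when the number of samples exceeds the dimension, which here is $mT$. Our uniform median-of-means arguments follow Lugosi and Mendelson [12] and Depersin [13]. Lemma 8 is an adaptive form of McDiarmid's percolation coupling [14]. Averaging over output directions is in the spirit of Catoni and Giulini [15].

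**Notation.** We write $[K]=\{1,\dots,K\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symbols $c,c_0,c_1,\dots$ denote positive universal constants, and $\lesssim$ hides such a constant. We put
$$\ell_L=\sum_{s=1}^L\frac1s,\qquad \ell=\ell_T\asymp\log(eT).$$
Finally, $\log^*T$ is the number of times $\log$ must be applied to $T$ to reach a value at most $1$.

## 2 Problem Formulation

No stability condition is placed on (1). The following assumptions are those of [1].

**Assumption 1.** The sequences $\{w_t\}$ and $\{v_t\}$ are independent of each other. Each is i.i.d. and centered, with covariances $\sigma_w^2I_n$ and $\sigma_v^2I_p$, respectively.

**Assumption 2.** Each rollout has $x_0=0$.

The noise enters our bounds only through
$$\sigma^2:=\sigma_v^2+\sigma_w^2\|F\|^2 .$$

### 2.1 Data collection

We observe $N$ independent copies of $(u_t,y_t)_{0\le t<T}$. The inputs are i.i.d., centered and independent of the noise, with covariance $\sigma_u^2I_m$. Let $\beta\ge1$ be any number such that
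$$\big|\mathbb E\,e^{\mathrm i\langle b,u_0\rangle/\sigma_u}\big|\le e^{-\|b\|^2/4}\qquad\text{whenever }\|b\|^2\le1/\beta. \tag{3}$$

**Problem 1 (Optimal robust identification).** Find the smallest error $\|\hat G-G\|$ that can be guaranteed with probability $1-\delta$, and the number of rollouts from which the optimal rate holds.

Two remarks explain the role of $\beta$.

1. Condition (3) excludes no input law. The characteristic function in (3) equals $1-\|b\|^2/2+o(\|b\|^2)$, so a finite $\beta$ always exists. For i.i.d. coordinates, $\beta$ depends only on their common law, which may have infinite fourth moment.

2. Suppose $\mathbb E\langle b,u_0\rangle^4\le\kappa\sigma_u^4\|b\|^4$ for all $b$. Apply $\cos x\le1-x^2/2+x^4/24$ to $\langle b,u_0-u_1\rangle/\sigma_u$. This bounds the square of the left side of (3) by $1-\|b\|^2+\kappa\|b\|^4/3$, so $\beta=\kappa$ is admissible. Taking products, the same holds for independent coordinates of kurtosis $\kappa$. For arbitrarily dependent coordinates of kurtosis $\kappa$, one can take $\beta=m^2\kappa$.

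## 3 Robust System Identification Algorithm

Set $k=\lceil m\ell+\log(1/\delta)\rceil+3$ and $K_1=128k$. Let $K$ be the least odd integer above $c_0k$, where $c_0$ is a large constant. Divide the rollouts into three parts of size $\lfloor N/3\rfloor$. Steps 1–3 estimate $G^\top a$ for each unit vector $a\in\mathbb R^p$. The formulas are given in Section 3.1.

**Step 1: Listing.** Pair the rollouts of the first part, and replace each pair by its difference divided by $\sqrt2$. Form $K_1$ buckets of $\lfloor N/(6K_1)\rfloor$ differences. For every $S\subseteq[K_1]$, compute the least squares estimate $\hat g_S$ from the buckets in $S$.

**Step 2: Selection.** Form $K$ buckets of $M=\lfloor N/(3K)\rfloor$ rollouts from the second part. Choose the candidate $\tilde g\in\{\hat g_S\}$ that minimizes (6).

**Step 3: Boosting.** Form $K$ buckets of $M$ rollouts from the third part. Add to $\tilde g$ a minimizer of (7).

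**Step 4: Aggregation.** Output a matrix $\hat G$ that minimizes (8).

The procedure does not use $n$, $\beta$, $\|F\|$ or any variance. Minimizers are chosen measurably, and an estimate is set to zero if the required inverse or minimizer does not exist.

### 3.1 Least squares estimators and robust criteria

It is convenient to reverse time. For $s,t\in[T]$, put $g_s=G_{T-s}^\top a$ and $z_t=a^\top y_{T-t}$. Let $U\in\mathbb R^{mT\times T}$ have $(s,t)$ block $u_{s-t}$ if $s\ge t$, and zero otherwise. One rollout then reads
$$z=U^\top g+e, \tag{4}$$
where $e$ is centered and independent of $U$. Write
$$UU^\top=\mathcal D+\mathcal O,\qquad \Lambda=\operatorname{diag}(1,\dots,T)\otimes I_m,$$
where $\mathcal D$ is the block-diagonal part, with blocks $\mathcal D_s=\sum_{r=0}^{s-1}u_ru_r^\top$.

The least squares estimate from a collection of rollouts is
$$\hat g=\Gamma^{-1}\sum_iU^{(i)}z^{(i)},\qquad \Gamma=\sum_iU^{(i)}U^{(i)\top}. \tag{5}$$
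Let $\operatorname{avg}_j$ denote the average over bucket $j$ of the relevant part. Step 2 minimizes
$$\operatorname{Med}_{j\in[K]}\Big(\operatorname{avg}_j\,(z-U^\top\theta)_1^2\Big)^{1/2} \tag{6}$$
over the candidates $\theta$. For Step 3, put
$$Z_j=\operatorname{avg}_j\Lambda^{-1}U(z-U^\top\tilde g),\qquad P_j=\operatorname{avg}_j\Lambda^{-1}\mathcal D,$$
and minimize, over $\theta\in\mathbb R^{mT}$,
$$\Phi(\theta)=\sup_{\|h\|=1}\operatorname{Med}_{j\in[K]}\langle h,Z_j-P_j\theta\rangle. \tag{7}$$
Let $\gamma(a)$ be the result of Step 3 with its blocks returned to their original order. Let $\operatorname{vol}$ be the uniform probability measure on the unit sphere of $\mathbb R^p$. Step 4 minimizes, over $\Theta\in\mathbb R^{p\times mT}$,
$$Q(\Theta)=\min\big\{r\ge0:\ \operatorname{vol}\{a:\|\gamma(a)-\Theta^\top a\|>r\}\le e^{-2k}\big\}. \tag{8}$$

## 4 Finite Sample Analysis

**Theorem 1 (Markov parameters recovery).** *Let $\delta\in(0,1)$, and suppose that*
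$$N\ge c_1\beta\big[(m+\log^*T)\,\ell+\log(1/\delta)\big]. \tag{9}$$
*With probability at least $1-\delta$, the estimator of Section 3 satisfies*
$$\|\hat G-G\|\le c_2\frac{\sigma}{\sigma_u}\sqrt{\frac{p+m\ell+\log(1/\delta)}{N}}. \tag{10}$$

**Theorem 2 (Geometric median).** *Let $\delta\le1/2$. As in [1], let $\hat G_{\rm med}$ be the Frobenius geometric median of the least squares estimates from $\lceil32\log(1/\delta)\rceil$ buckets of $M'$ rollouts each, with $N=M'\lceil32\log(1/\delta)\rceil$. Suppose that either $M'\ge c_1\beta(m+\log^*T)\ell$, or the input coordinates have kurtosis at most $\kappa$ and $M'\ge64\kappa(mT)^2$. With probability at least $1-\delta$,*
$$\|\hat G_{\rm med}-G\|_F\lesssim\frac{\sigma}{\sigma_u}\sqrt{\frac{pm\ell\log(1/\delta)}{N}}.$$

For the converse, fix $T\ge2$, the input law, $\sigma_v$, $\sigma_w$ and $f>0$, with $\sigma_v+\sigma_w>0$. Consider all systems with $n=p(T-1)$, $\|F\|=f$ and Gaussian noise. Let $\varepsilon^*$ be the infimum of all $r$ for which some estimator satisfies $\mathbb P(\|\hat G-G\|>r)\le\delta$ on this whole class.

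**Theorem 3 (Lower bounds).** *Let $\delta\le1/25$.*

*(a) For every input law and every $N$,*
$$\varepsilon^*\gtrsim\frac{\sigma}{\sigma_u}\sqrt{\frac{p+m\ell+\log(1/\delta)}{N}}.$$

*(b) For Gaussian inputs and $N\ge m+\ell$,*
$$\varepsilon^*\gtrsim\frac{\sigma}{\sigma_u}\sqrt{\frac{m\ell}{N}}\;T^{cm/N}.$$

*(c) If $N<m$, then $\varepsilon^*=\infty$. For some input law with $\beta=6$, the same holds if $N<\log_2(1/\delta)$.*

**Remark 1 (Comparison with previous work).** Relative to (2), the bound (10) replaces $T^{5/2}$ by $\sqrt{\log(eT)}$ and has no factor of $n$. It also makes the output dimension, the input dimension and the confidence enter additively. It improves the Gaussian bounds of [2] as well. Theorem 2 improves (2) under the hypotheses of [1], with no change to the algorithm.

**Remark 2 (Number of rollouts).** Suppose that a bound of the form (10) holds for all input laws with $\beta=6$ and all $N\ge N_0$. Parts (b) and (c) with $p=1$ force $N_0+\ell\gtrsim m\ell+\log(1/\delta)$. Thus, for bounded $\beta$, condition (9) is optimal up to constants and an additive term of order $\ell\log^*T$.

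We now prove the upper bounds. After replacing $u_t$ by $u_t/\sigma_u$ and $G$ by $\sigma_uG$, we assume **$\sigma_u=1$** in all proofs. We may also assume $\sigma>0$, since these proofs use $\sigma$ only as an upper bound.

For $R\succeq0$ with $m\times m$ blocks $R_{ss'}$, $s,s'\in[T]$, define
$$f_R(\omega)=\sum_{s,s'}\cos((s-s')\omega)\operatorname{tr}R_{ss'},\qquad \|R\|_\diamond=\sup_\omega f_R(\omega).$$
If $R=\sum_hhh^\top$, then $f_R(\omega)=\sum_h\|\sum_sh_se^{\mathrm is\omega}\|^2$. Hence $\|\cdot\|_\diamond$ is monotone in the semidefinite order, and
$$\|R\|_\diamond\le T\operatorname{tr}R,\qquad \|\Lambda^{-1}\|_\diamond=m\ell. \tag{11}$$
The first two lemmas show that this quantity controls least squares, and that it is small long before $N$ reaches $mT$. Lemmas 1–5 are proved in Appendix B.

**Lemma 1 (Variance of least squares).** *If $\Gamma\succ0$, the estimate (5) satisfies*
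$$\mathbb E\big[\|\hat g-g\|^2\mid\text{inputs}\big]\le\sigma^2\|\Gamma^{-1}\|_\diamond .$$

**Lemma 2 (Invertibility from few rollouts).** *Let $\Gamma$ be formed from $N'\ge c_3\beta(m+\log^*T)\ell$ rollouts. With probability at least $1-e^{-cN'/\beta}$, we have $\Gamma\succ0$ and $\|\Gamma^{-1}\|_\diamond\lesssim m\ell/N'$.*

The next three lemmas concern a fixed direction $a$. They assume (9), with $c_0$ and then $c_1$ chosen large enough.

**Lemma 3 (Listing).** *With probability at least $1-2e^{-4k}$, some $S$ satisfies $\|\hat g_S-g\|\le\sigma$.*

**Lemma 4 (Selection).** *Given any such list, $\|\tilde g-g\|\le36\sigma$ with probability at least $1-e^{-4k}$.*

**Lemma 5 (Boosting).** *Given any such $\tilde g$, we have $\|\gamma(a)-G^\top a\|\le\varepsilon:=c_4\sigma\sqrt{k/N}$ with probability at least $1-2e^{-4k}$.*

**Proof of Theorem 1.** By Lemmas 3–5, each fixed $a$ satisfies $\|\gamma(a)-G^\top a\|\le\varepsilon$ except with probability $5e^{-4k}\le e^{-3k}$. By Fubini's theorem and Markov's inequality, the exceptional directions have volume at most $e^{-2k}$ with probability at least $1-e^{-k}\ge1-\delta$. On this event, $Q(G)\le\varepsilon$.

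Fix $\Theta$, and let $v$ be a leading left singular vector of $\Theta-G$. Outside a set of volume $2e^{-2k}$,
$$\|\Theta-G\|\,|\langle a,v\rangle|\le\|(\Theta-G)^\top a\|\le Q(\Theta)+Q(G).$$
Represent $a$ as a normalized standard Gaussian vector. Since $k\ge4$, the squared Gaussian component along $v$ is at least $k$ with probability at least $e^{-k}$. Independently, the orthogonal component has squared norm at most $2p$ with probability at least $1/2$. Therefore
$$\operatorname{vol}\Big\{a:\langle a,v\rangle^2\ge\frac{k}{k+2p}\Big\}\ge\frac{e^{-k}}2>2e^{-2k}.$$
Some $a$ thus satisfies both conditions, and so
$$\|\Theta-G\|\le\sqrt{1+2p/k}\,\big(Q(\Theta)+Q(G)\big).$$
In particular, the $1$-Lipschitz function $Q$ is coercive and has a minimizer $\hat G$. Since $Q(\hat G)\le Q(G)\le\varepsilon$, we obtain $\|\hat G-G\|\le2c_4\sigma\sqrt{(k+2p)/N}$. ∎

**Proof of Theorem 2.** We claim that each bucket has $\Gamma\succ0$ and $\|\Gamma^{-1}\|_\diamond\lesssim m\ell/M'$ with probability at least $15/16$. Under the first hypothesis, this is Lemma 2.

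Under the second, $Y=\Lambda^{-1/2}UU^\top\Lambda^{-1/2}$ has mean $I$. Minkowski's inequality gives $\mathbb E\|Y\|_F^2\le\mathbb E(\operatorname{tr}Y)^2\le\kappa(mT)^2$. By Chebyshev's inequality, $\Gamma\succeq M'\Lambda/2$ with probability at least $15/16$, and (11) proves the claim.

Sum Lemma 1 over a basis of $\mathbb R^p$ and apply Markov's inequality. Each bucket estimate is then within Frobenius distance $r=c\sigma\sqrt{pm\ell/M'}$ of $G$ with probability at least $7/8$.

We finish as in [1, Lemma 4]. By [16, Lemma 2.1], if the geometric median is farther than $3r/(2\sqrt2)$ from $G$, then more than a quarter of the estimates are farther than $r$. By Hoeffding's inequality, this has probability at most $\delta$. ∎

## 5 Conclusion and Future Work

We determined the minimax error for estimating Markov parameters from randomly excited rollouts under finite variance. We also located, up to a small additive term, the number of rollouts at which this rate begins to hold.

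Several questions remain. We do not know a polynomial-time estimator attaining (10), nor whether the $\log^*T$ term in (9) is needed. We have not shown that the dependence on $\beta$ is optimal. Finally, Theorem 3 uses systems whose order grows with $T$, so it does not rule out better rates when the order is known to be small.

## Appendix A. Preliminary results

We use the following standard facts.

- **(F1)** A scalar or matrix trigonometric polynomial of degree less than $T$ has supremum norm at most twice its maximum on a grid $\Omega$ of $7T$ equally spaced points. This follows from Bernstein's derivative inequality.
- **(F2)** The dual Hardy inequality states that $\sum_{r\ge0}\big(\sum_{s>r}x_s/s\big)^2\le4\sum_{s\ge1} x_s^2$.
- **(F3)** Sets defined by one polynomial inequality of bounded degree with $m$ real parameters form a class of VC dimension $O(m)$ [17]. For $K$ i.i.d. samples, with probability at least $1-e^{-2Kt^2}$, the empirical frequency of every set in the class exceeds its probability by at most $c\sqrt{m/K}+t$. This combines [18, Theorem 8.3.23] with the bounded differences inequality.
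- **(F4)** By the Paley–Zygmund inequality, a nonnegative quadratic form in a centered Gaussian vector is at least half its mean with probability at least $1/12$.

**Lemma 6 (Small ball).** *Let $q$ be a nonnegative quadratic form in $(u_0,\dots,u_{T-1})$. Its average over $M$ rollouts is at least $\mathbb Eq/5$, except with probability $e^{-M/(80\beta)}$.*

*Proof.* Let $X$ be a linear form in the inputs with variance $v>0$. By (3) and independence, $\mathbb E\cos(X/\sqrt{\beta v})\le e^{-1/(4\beta)}$. Since $1-\cos x\le\min\{x^2/2,2\}$,
$$\mathbb E\min\{X^2,4\beta v\}\ge2\beta v\big(1-e^{-1/(4\beta)}\big)\ge0.4v .$$
Write $q$ as a sum of squares of linear forms, and truncate each square in this way. The resulting $\tilde q\le q$ lies in $[0,4\beta\,\mathbb Eq]$ and has mean at least $0.4\,\mathbb Eq$. The multiplicative Chernoff bound at half the mean gives the claim. ∎

**Lemma 7 (Second moments).** *Let $b,h\in\mathbb R^{mT}$ and $R\succeq0$ be fixed.*

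*(a) Let $\eta\in\mathbb R^T$ be independent of $U$, with $\mathbb E\eta_t^2\le\varsigma^2$ for all $t$. Then*
$$\mathbb E\|\Lambda^{-1}U\eta\|^2\le\varsigma^2m\ell,\qquad \mathbb E\langle h,\Lambda^{-1}U\eta\rangle^2\le4\varsigma^2\|h\|^2 .$$

*(b) We have $\mathbb E\mathcal D=\Lambda$ and $\mathbb E\mathcal O=0$. If $U'$ is an independent copy of $U$, then*
$$\mathbb E\langle h,\mathcal Ob\rangle^2\le2\,\mathbb E\langle h,UU'^\top b\rangle^2 .$$

*(c) We have $\mathbb E\|R^{1/2}\mathcal Ob\|^2\le2\|R\|_\diamond\,b^\top\Lambda b$.*

*Proof.* Blocks with indices outside $[T]$ are taken to be zero.

(a) The block $(U\eta)_s=\sum_{r<s}u_r\eta_{s-r}$ has mean square at most $ms\varsigma^2$, which gives the first bound. For the second, Minkowski's inequality gives
$$\mathbb E\langle h,\Lambda^{-1}U\eta\rangle^2=\sum_{r\ge0}\mathbb E\Big\|\sum_{s>r}\frac{h_s\eta_{s-r}}s\Big\|^2\le\varsigma^2\sum_{r\ge0}\Big(\sum_{s>r}\frac{\|h_s\|}s\Big)^2,$$
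and (F2) applies.

(b) The means are immediate. With $H_{rr'}=\sum_{t\ge1}h_{t+r}b_{t+r'}^\top$, we have $\langle h,\mathcal Ob\rangle=\sum_{r\ne r'}u_r^\top H_{rr'}u_{r'}$. Terms from distinct unordered pairs are uncorrelated. The second moment is therefore
$$\sum_{r<r'}\|H_{rr'}+H_{r'r}^\top\|_F^2\le2\sum_{r,r'}\|H_{rr'}\|_F^2=2\,\mathbb E\langle h,UU'^\top b\rangle^2 .$$

(c) Write $R=\sum_hhh^\top$. For fixed $x\in\mathbb R^T$, Parseval's identity gives
$$\mathbb E\|R^{1/2}Ux\|^2\le\sum_h\sum_{r\in\mathbb Z}\Big\|\sum_tx_th_{t+r}\Big\|^2=\int_0^{2\pi}\Big|\sum_tx_te^{\mathrm it\omega}\Big|^2f_R(\omega)\frac{d\omega}{2\pi}\le\|R\|_\diamond\|x\|^2 .$$
Take $x=U'^\top b$, whose mean square is $b^\top\Lambda b$, and use (b). ∎

**Lemma 8 (Coupling).** *Let $X_1,\dots,X_K$ be independent. For $S\subseteq[K]$ and $j\in S$, let $E_{S,j}$ be an event determined by $X_1,\dots,X_j$, with $\mathbb P(E_{S,j}\mid X_1,\dots,X_{j-1})\ge\alpha$. Let $\mathbf S$ contain each index independently with probability $\alpha$. For every family $\mathcal F$ of subsets of $[K]$,*
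$$\mathbb P\Big(\bigcup_{S\in\mathcal F}\bigcap_{j\in S}E_{S,j}\Big)\ge\mathbb P(\mathbf S\in\mathcal F).$$

*Proof.* Take $\mathbf S$ independent of the $X_j$. Let $\mathcal H_i$ be the event that some $S\in\mathcal F$ meets these requirements: $E_{S,j}$ holds for each $j\in S$ with $j\le i$, and $j\in\mathbf S$ for each $j\in S$ with $j>i$.

Condition on $X_1,\dots,X_{i-1}$ and on $\mathbf S\cap\{i+1,\dots,K\}$. This determines which sets meet all requirements with $j\ne i$. If there is no such set, both $\mathcal H_{i-1}$ and $\mathcal H_i$ fail. If one such set omits $i$, both hold. Otherwise their conditional probabilities are $\alpha$ and at least $\alpha$, respectively. Hence $\mathbb P(\mathcal H_K)\ge\mathbb P(\mathcal H_0)\ge\mathbb P(\mathbf S\in\mathcal F)$. ∎

## Appendix B. Proofs of Lemmas 1–5

### B.1 Proof of Lemma 1

Extend $\{w_t\}$ to negative times. The sequence $a^\top\big(v_t+\sum_{r=1}^{T-1}CA^{r-1}w_{t-r}\big)$ is stationary, with variance at most $\sigma^2$. It is the sum of the actual output noise and an independent centered term. Consequently
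$$\mathbb Eee^\top\preceq\Sigma,\qquad \Sigma_{tt'}=\int\cos((t-t')\omega)\,d\varrho(\omega),$$
where $\varrho$ is a nonnegative measure of mass at most $\sigma^2$. In particular, $\mathbb Ee_t^2\le\sigma^2$.

Write $\Sigma=L+L^\top$ with $L$ lower triangular Toeplitz, and put $\mathbf L=L\otimes I_m$. Convolutions commute, so $UL=\mathbf LU$. (This commutation is also used in [3].) It follows that
$$\sum_iU^{(i)}\Sigma U^{(i)\top}=\mathbf L\Gamma+\Gamma\mathbf L^\top .$$
Since $\hat g-g=\Gamma^{-1}\sum_iU^{(i)}e^{(i)}$, its conditional mean square is at most
$$\operatorname{tr}\big[\Gamma^{-1}(\mathbf L\Gamma+\Gamma\mathbf L^\top)\Gamma^{-1}\big]=\operatorname{tr}\big[\Gamma^{-1}(\Sigma\otimes I_m)\big]=\int f_{\Gamma^{-1}}\,d\varrho\le\sigma^2\|\Gamma^{-1}\|_\diamond .\qquad∎$$

### B.2 Proof of Lemma 2

We start with a regularized Gram matrix and remove the regularization as data arrive. A *group* consists of $M_0=\lceil80\beta\rceil$ rollouts. For one group, put $X=M_0^{-1/2}[U^{(1)}\ \cdots\ U^{(M_0)}]$. Then $XX^\top=\bar{\mathcal D}+\bar{\mathcal O}$, where bars denote group averages.

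**Lemma 9 (One group).** *Fix $W\succeq0$ and $0\prec R\preceq\rho\Lambda^{-1}$. Put $\nu=1+\|R\|_\diamond+\min\{m\rho,\operatorname{tr}(R\Lambda)\}$. With probability at least $1/3$,*
$$\operatorname{tr}\big[W(R^{-1}+XX^\top)^{-1}\big]\le\operatorname{tr}(WR)-\frac c\nu\operatorname{tr}(WR\Lambda R).$$

*Proof.* First let $W=ww^\top\neq0$. Put $b=Rw$, $y=b^\top\Lambda b$ and $x=X^\top b$. By the Woodbury identity and the Cauchy–Schwarz inequality, the decrease in the trace is
$$x^\top(I+X^\top RX)^{-1}x\ge\frac{\|x\|^4}{\|x\|^2+\|R^{1/2}(\bar{\mathcal D}+\bar{\mathcal O})b\|^2}. \tag{12}$$
By Lemma 6, $\|x\|^2\ge y/5$ except with probability $e^{-1}$. Each of the following bounds fails with probability at most $1/40$:
$$b^\top\bar{\mathcal D}b\le40y,\qquad \|R^{1/2}\bar{\mathcal O}b\|^2\le80\|R\|_\diamond y,$$
$$\operatorname{tr}(R\bar{\mathcal D})\le40\operatorname{tr}(R\Lambda),\qquad \max_s\operatorname{tr}(\bar{\mathcal D}_s)/s\le40m .$$
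The first three follow from Markov's inequality and Lemma 7. The last is Doob's maximal inequality for the reverse martingale of running averages of i.i.d. variables.

All five bounds hold together with probability at least $1/2$. In that case,
$$\|R^{1/2}\bar{\mathcal D}b\|^2\le\|\bar{\mathcal D}^{1/2}R\bar{\mathcal D}^{1/2}\|\;b^\top\bar{\mathcal D}b\le1600\min\{m\rho,\operatorname{tr}(R\Lambda)\}\,y .$$
The right side of (12) is increasing in $\|x\|^2$, so it is at least $cy/\nu$.

For general $W=\sum_www^\top$, give each term the weight $w^\top R\Lambda Rw$. The weighted fraction of successful terms lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. The other terms contribute nonnegative decreases. ∎

**The invariant.** Reveal the $J=\lfloor N'/M_0\rfloor$ groups in turn, and let $\Gamma'$ be the running sum of their matrices $XX^\top$. Fix $\mu_0\ge m\ell$, to be chosen below. For each $\omega\in\Omega$, define $W_\omega\succeq0$ by
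$$\operatorname{tr}(W_\omega R)=\frac{f_R(\omega)}{m\ell}+\frac{\operatorname{tr}(R\Lambda)}{mT}.$$
Each frequency keeps its own regularization level $\lambda_\omega\ge0$, subject to
$$\Gamma'+\lambda_\omega\Lambda\succ0,\qquad \operatorname{tr}\big[W_\omega(\Gamma'+\lambda_\omega\Lambda)^{-1}\big]\le2/\mu_0. \tag{13}$$
This holds initially with $\Gamma'=0$ and $\lambda_\omega=\mu_0$. Adding a group preserves it. Whenever all the levels equal a common value $\lambda$, (F1) gives
$$\|(\Gamma'+\lambda\Lambda)^{-1}\|_\diamond\le4m\ell/\mu_0\le4. \tag{14}$$

**Rounds.** Round $j$ starts with all levels equal to $\mu_j$, and ends when all have reached
$$\mu_{j+1}=\begin{cases}\max\{m,\ \mu_je^{-1-\ell/\mu_j}\},&\mu_j>m,\\ 0,&\mu_j=m.\end{cases}$$
Consider a frequency whose level $\lambda=\lambda_\omega$ still exceeds $\mu_{j+1}$, and put $R=(\Gamma'+\lambda\Lambda)^{-1}$. The matrix $\lambda R=(\Gamma'/\lambda+\Lambda)^{-1}$ decreases as $\Gamma'$ grows and $\lambda$ falls. Using (14) at the start of the round, together with (13), we get
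$$\|R\|_\diamond\le4\mu_j/\lambda,\qquad \operatorname{tr}(R\Lambda)\le2T,\qquad R\preceq\min\{1/\lambda,2T\}\Lambda^{-1}. \tag{15}$$
When the next group is added, we lower $\lambda$ by
$$\eta=\min\big\{\lambda-\mu_{j+1},\ c_5\max\{\lambda/\mu_j,T^{-2}\}\big\}$$
if doing so preserves (13). Otherwise we leave $\lambda$ unchanged.

For small $c_5$, this attempt succeeds with conditional probability at least $1/3$. Indeed, (15) gives $\eta\Lambda\preceq R^{-1}/2$. Hence $\bar R=(R^{-1}-\eta\Lambda)^{-1}$ satisfies
$$0\prec\bar R\preceq2R,\qquad \bar R-R\preceq\eta\bar R\Lambda\bar R .$$
By (11), (15) and $\mu_j\ge\max\{m,\lambda\}$, the parameter $\nu$ of Lemma 9 for $\bar R$ is at most $11\min\{\mu_j/\lambda,T^2\}$. Thus $\eta\nu\le11c_5$. With probability at least $1/3$, adding the group therefore lowers $\operatorname{tr}(W_\omega\bar R)$ by at least $\eta\operatorname{tr}(W_\omega\bar R\Lambda\bar R)$, which restores (13).

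**Counting steps.** In a round with $\mu_j>m$, each success either reaches the target or multiplies $\lambda$ by at most $1-c_5/\mu_j$. So $n_j\lesssim\mu_j+\ell$ successes suffice. In the final round, $O(m\ell)$ successes bring $\lambda$ down to $m/T^2$, and $O(m)$ more bring it to zero. There, $n_j\lesssim m\ell$.

The $\mu_j$ decrease geometrically until they reach $m$, so $\sum_j\mu_j\lesssim\mu_0$. In consecutive rounds with $m<\mu_j<\ell$, the numbers $x_j=\ell/\mu_j\in(1,T]$ satisfy $x_{j+1}\ge e^{x_j}$. There are thus at most $\log^*T$ such rounds. Altogether,
$$\sum_j\big(n_j+\log(7T)\big)\le c_6\big[\mu_0+(m+\log^*T)\ell\big].$$

Let $\tau_j$ be the number of groups used in round $j$. For one frequency, the time needed is stochastically dominated by a sum of $n_j$ independent geometric variables $\zeta$ with success probability $1/3$. These satisfy $\mathbb Ee^{\zeta/5}\le e$. Summing over frequencies gives
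$$\mathbb E\big[e^{\tau_j/5}\mid\text{earlier rounds}\big]\le7Te^{n_j}.$$
Choose $\mu_0=J/(20c_6)$. For large $c_3$, we have $\mu_0\ge(m+\log^*T)\ell$. Markov's inequality then gives
$$\mathbb P\Big(\sum_j\tau_j>J\Big)\le e^{-J/5+2c_6\mu_0}=e^{-J/10}.$$
Outside this event, all levels reach zero. Since $\Gamma\succeq M_0\Gamma'$, (14) yields $\|\Gamma^{-1}\|_\diamond\le4m\ell/(\mu_0M_0)\lesssim m\ell/N'$. ∎

### B.3 Proof of Lemma 3

By linearity, the differenced rollouts obey (4), with the same covariances and the same $\beta$. Their noise vectors are symmetric.

Condition on their inputs, and let $\Gamma_S$ be the Gram matrix of the buckets $\mathcal B_j$ with $j\in S$. Put
$$\mathcal F=\{S:\Gamma_S\succ0,\ \|\Gamma_S^{-1}\|_\diamond\le1/2\}.$$
For $S\in\mathcal F$,
$$\hat g_S-g=\sum_{j\in S}\zeta_{S,j},\qquad \zeta_{S,j}=\Gamma_S^{-1}\sum_{i\in\mathcal B_j}U^{(i)}e^{(i)},$$
and the summands are independent and symmetric. Define
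$$E_{S,j}=\Big\{\|\zeta_{S,j}\|^2\le2\,\mathbb E\|\zeta_{S,j}\|^2,\quad \Big\langle\zeta_{S,j},\sum_{j'\in S,\,j'<j}\zeta_{S,j'}\Big\rangle\le0\Big\}.$$
By Markov's inequality and symmetry, this event has probability at least $1/4$ given the noise in earlier buckets. If it holds for all $j\in S$, expanding the square and applying Lemma 1 gives
$$\|\hat g_S-g\|^2\le2\sum_{j\in S}\mathbb E\|\zeta_{S,j}\|^2\le2\sigma^2\|\Gamma_S^{-1}\|_\diamond\le\sigma^2 .$$

Apply Lemma 8 with $\alpha=1/4$, and average over the inputs. The failure probability is at most $\mathbb P(\mathbf S\notin\mathcal F)$, where $\mathbf S$ is independent of the inputs. By Hoeffding's inequality, $|\mathbf S|\ge K_1/8$ except with probability $e^{-K_1/32}=e^{-4k}$. Any such set contains at least $cN$ differenced rollouts. By Lemma 2 and (9), it belongs to $\mathcal F$ except with probability $e^{-cN/\beta}\le e^{-4k}$. ∎

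### B.4 Proof of Lemma 4

By (9), we may assume $e^{-M/(80\beta)}\le1/16$. Fix a candidate $\theta$, and put $d=\|g-\theta\|$. The residual in (6) is $(U^\top(g-\theta))_1+e_1$, and its first term has variance $d^2$.

Apply Lemma 6 and Markov's inequality to one bucket. With probability at least $3/4$, the root mean square of the first term lies in $[d/3,4d]$, and that of the second is at most $4\sigma$. By Hoeffding's inequality, (6) then lies in
$$[\,d/3-4\sigma,\ 4d+4\sigma\,]$$
except with probability $e^{-K/8}$. This holds for all candidates except with probability $2^{K_1}e^{-K/8}\le e^{-4k}$.

Some candidate has score at most $8\sigma$. Hence the selected one has $d/3-4\sigma\le8\sigma$, that is, $d\le36\sigma$. ∎

### B.5 Proof of Lemma 5

Condition on $\Delta=g-\tilde g$, with $\|\Delta\|\le36\sigma$. Then
$$Z_j=P_j\Delta+\xi_j,\qquad \xi_j=\operatorname{avg}_j\Lambda^{-1}(\mathcal O\Delta+Ue).$$
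The $\xi_j$ are i.i.d. and centered. Each entry of $U'^\top\Delta$ has variance at most $\|\Delta\|^2$. Lemma 7(a,b) therefore gives, for unit $h$,
$$\mathbb E\langle h,\xi_j\rangle^2\lesssim\sigma^2/M,\qquad \mathbb E\|\xi_j\|^2\lesssim\sigma^2m\ell/M .$$
Put $r=c_7\sigma/\sqrt M$. We show that each of the following statements fails with probability at most $e^{-4k}$.

(i) For every unit $h$, at most $K/8$ indices satisfy $|\langle h,\xi_j\rangle|>r$.

(ii) For every unit $h$, at most $K/4$ indices satisfy $h^\top P_jh<1/10$.

For (i), take a $(2/r)$-Lipschitz function $\phi$ with $\mathbf 1_{|x|>r}\le\phi(x)\le\mathbf 1_{|x|>r/2}$. Let $\epsilon_j$ be independent random signs. Symmetrization and contraction give
$$\mathbb E\sup_h\frac1K\sum_j\phi(\langle h,\xi_j\rangle)\le\sup_h\mathbb P\Big(|\langle h,\xi_1\rangle|>\frac r2\Big)+\frac4r\,\mathbb E\Big\|\frac1K\sum_j\epsilon_j\xi_j\Big\|\lesssim\frac1{c_7^2}+\frac1{c_7}\sqrt{\frac{m\ell}K}.$$
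The expectation is at most $1/16$ for large $c_7$. By bounded differences, (i) fails with probability at most $e^{-K/128}\le e^{-4k}$.

For (ii), let $P_{j,s}$ be the $s$-th diagonal block of $P_j$. Lemma 6 gives $\mathbb P(v^\top P_{j,s}v<1/5)\le1/16$ for each unit $v\in\mathbb R^m$. Apply (F3) with $t=1/32$ to the sets $\{P:v^\top Pv<1/5\}$, and take a union bound over $s$. Except with probability $Te^{-K/512}\le e^{-4k}$, every pair $(s,v)$ has $v^\top P_{j,s}v<1/5$ for at most $K/8$ indices.

On this event, fix a unit $h$ and put
$$b_j=\sum_s\|h_s\|^2\,\mathbf 1\{h_s^\top P_{j,s}h_s<\|h_s\|^2/5\}.$$
The $b_j$ average to at most $1/8$, so at most $K/4$ of them exceed $1/2$. For every other index, $h^\top P_jh\ge(1-b_j)/5\ge1/10$. This proves (ii).

By (i), $\Phi(\Delta)\le r$. For $\theta\ne\Delta$, take $h=(\Delta-\theta)/\|\Delta-\theta\|$. At least $5K/8$ indices are exceptional in neither (i) nor (ii), so
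$$\Phi(\theta)\ge\|\Delta-\theta\|/10-r .$$
The continuous function $\Phi$ thus has a minimizer, and every minimizer lies within $20r\lesssim\sigma\sqrt{k/N}$ of $\Delta$. ∎

## Appendix C. Proof of Theorem 3

**Reduction to white noise.** Split the state into blocks $x[1],\dots,x[T-1]\in\mathbb R^p$. Let $(Ax)[j]=x[j+1]$, with last block zero, and let $Cx=f_0x[1]$, where $f_0=f/\sqrt{T-1}$. Then $FF^\top=f^2I_p$, and $B$ and $D$ can be chosen to produce any $G$.

The output noise at time $t$ is $v_t+f_0\sum_{j=1}^tw_{t-j}[j]$. These vectors are independent across time and isotropic. For $t\ge\lfloor T/2\rfloor$, their coordinates have variance at least $\sigma_0^2:=\sigma^2/2$.

Set $G_r=0$ for $r<\lfloor T/2\rfloor$. All the data can then be simulated from the $p$-output regression (4) with horizon $T'=\lceil T/2\rceil$ and white $\mathcal N(0,\sigma_0^2)$ noise. It suffices to treat possibly randomized estimators in this regression. Let $\Gamma$ be its Gram matrix.

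Give the unknown entries independent $\mathcal N(0,\sigma_0^2/\epsilon)$ priors. The centered posterior has the law of $\sigma_0\Xi(\Gamma+\epsilon I)^{-1/2}$, where $\Xi$ is an independent $p\times mT'$ standard Gaussian matrix. Anderson's inequality says that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. Letting $\epsilon\downarrow0$, every estimator therefore satisfies
$$\sup_G\mathbb P(\|\hat G-G\|>r)\ge\mathbb P\big(\sigma_0\|\Xi\Gamma^{-1/2}\|>r\big). \tag{16}$$
Norms and traces of inverses are read as $+\infty$ for singular matrices.

**Part (a).** The first diagonal entry of $\Gamma$ has mean $N$, so it is at most $2N$ with probability at least $1/2$. On that event, the first column of $\Xi\Gamma^{-1/2}$ has squared norm at least $\chi_p^2/(2N)$. Moreover, $\mathbb P\big(\chi^2_p\ge c(p+\log(1/\delta))\big)>2\delta$, by (F4) and the standard lower bound on Gaussian tails. With (16), this gives the terms $p$ and $\log(1/\delta)$.

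For the remaining term, let $\Gamma_L$ and $\Lambda_L$ be the leading $mL\times mL$ submatrices, and put $d_L=\operatorname{tr}\Gamma_L^{-1}$. By the Schur complement formula, $d_L$ is nondecreasing in $L$. The Cauchy–Schwarz inequality gives
$$d_L\ge\frac{(m\ell_L)^2}{\operatorname{tr}(\Lambda_L^{-1}\Gamma_L\Lambda_L^{-1})}.$$
The denominator has mean $Nm\ell_L$. Hence, for $x>1$,
$$\mathbb P\big(d_L\ge m\ell_L/(xN)\big)\ge1-1/x. \tag{17}$$
Applying (F4) to the first row of $\Xi\Gamma^{-1/2}$ gives
$$\mathbb P\big(\|\Xi\Gamma^{-1/2}\|^2\ge d_{T'}/2\mid\Gamma\big)\ge1/12. \tag{18}$$
Take $L=T'$ and $x=2$ in (17). Since $1/24>\delta$ and $\ell_{T'}\gtrsim\ell$, (16) gives the term $m\ell$.

**Part (b).** Since $m\le N$, part (a) covers bounded $T$. We therefore assume that $T$ is large. We show that tripling $L$ multiplies $d_L$ by $1+cm/N$ with constant probability.

Put $V_r=[u_r^{(1)}\ \cdots\ u_r^{(N)}]\in\mathbb R^{m\times N}$. Then $\Gamma=\mathcal U\mathcal U^\top$, where $\mathcal U$ is block lower triangular with blocks $V_{s-t}$. Almost surely $\Gamma\succ0$. For $3L\le T'$, let $\mathcal A$ consist of block rows $1,\dots,L$ of $\mathcal U$, and let $\mathcal A'$ consist of block rows $2L+1,\dots,3L$.

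The norm of $\mathcal A'$ is at most $\sup_\omega\|\sum_{r<3L}V_re^{\mathrm ir\omega}\|$. At a fixed $\omega$, the real and imaginary parts of this sum each have i.i.d. centered Gaussian entries of variance at most $3L$. Each has norm at most $\sqrt{3L}(\sqrt N+\sqrt m+x)$, except with probability $e^{-x^2/2}$. By (F1), a union bound and $N\ge m+\ell$, with probability at least $0.9$,
$$\|\mathcal A'\|^2\lesssim LN\qquad\text{for all }L\le T'/3. \tag{19}$$

The Gram matrix of the rows of $\mathcal A$ and $\mathcal A'$ is a principal submatrix of $\Gamma_{3L}$. The upper left block of its inverse is $\Gamma_L^{-1}+Y\mathcal S^{-1}Y^\top$, where $Y=\Gamma_L^{-1}\mathcal A\mathcal A'^\top$ and the Schur complement satisfies $\mathcal S\preceq\mathcal A'\mathcal A'^\top$. Hence
$$d_{3L}\ge d_L+\|Y\|_F^2/\|\mathcal A'\|^2. \tag{20}$$

The matrix $\mathcal A$ depends only on $V_0,\dots,V_{L-1}$ and vanishes outside the first $L$ block columns. In those columns, $\mathcal A'$ involves only $V_r$ with $L<r<3L$, and each of its $mL$ rows is a standard Gaussian vector. Given $V_0,\dots,V_{L-1}$, the quantity $\|Y\|_F^2$ is therefore a Gaussian quadratic form with mean
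$$mL\|\Gamma_L^{-1}\mathcal A\|_F^2=mLd_L .$$
By (F4), the event $\{\|Y\|_F^2\ge mLd_L/2\}$ has conditional probability at least $1/12$. It is determined by $V_0,\dots,V_{3L-1}$.

Apply this with $L=3^jL_0$ for $0\le j<J$, where $L_0=\lceil\sqrt{T'}\rceil$ and $J=\lfloor\log_3(T'/L_0)\rfloor$. The number of successes stochastically dominates a binomial variable with parameters $J$ and $1/12$. For large $T$, it is at least $J/24$ with probability at least $0.9$.

Combine this with (19), (20), and (17) for $L=L_0$ and $x=10$. With probability at least $0.7$,
$$d_{T'}\ge\frac{m\ell_{L_0}}{10N}\Big(1+\frac{cm}N\Big)^{J/24}\gtrsim\frac{m\ell}N\,T^{c'm/N}$$
for a universal $c'>0$. Now (16) and (18) prove (b).

**Part (c).** The first diagonal block of $\Gamma$ is $\sum_iu_0^{(i)}u_0^{(i)\top}$, which is singular if $N<m$. For the second claim, let $u_t$ be zero with probability $1/2$, and $\mathcal N(0,2I_m)$ otherwise. Every one-dimensional marginal has kurtosis $6$, so $\beta=6$ is admissible. The first block vanishes with probability $2^{-N}>\delta$. In both cases, (16) gives $\varepsilon^*=\infty$. ∎
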